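# Conformal Calibration at the Cost of Checking Coverage

Claude

*Autonomous unpublished manuscript*

**Abstract.** Partial verification can reproduce the prediction sets of fully verified conformal calibration, but its existing cost guarantee requires unit-cost queries made in rank order. We remove these restrictions. For any score and any collection of priced tests, we give a policy that recovers the conformal threshold exactly. Its expected cost is at most a constant times that of the best strategy for checking coverage at that threshold, chosen in hindsight from a library, plus a constant number of complete verifications per bit describing that strategy. For independent examples with continuous scores, every exact policy must pay for these checks, even if it knows the population. For ranked pools, we characterize the optimal cost by min-sum set cover, including ties and infinite thresholds. At every finite threshold we determine the price of not knowing the verdict table up to absolute constants, and attain it in polynomial time.

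## 1 INTRODUCTION

Split conformal prediction turns an order statistic of $n$ calibration scores into a prediction set with coverage at least $1-\alpha$. When the set must contain an acceptable passage, solution, or configuration, a single score can require many expensive judgments. Yu et al. (2026) showed that the order statistic can be certified before all scores are known. For finite thresholds at high coverage, their rank-layer policy costs less than twice the cheapest certificate that examines each pool in rank order. Their analysis does not bound its cost against other query orders, and they leave open how to adapt when the threshold may be infinite.

Consider a ranked pool of generated solutions. The leading solutions may be near duplicates that fail together, some may be much cheaper to check than others, and an inexpensive judge may indicate where to look. The order in which candidates are returned can then be a poor order in which to verify them. Even at unit cost, following it can waste a factor of order $1/\alpha$. The best order depends on the population and on the threshold, and neither is known. We ask how much verification exact calibration needs when the policy may choose what to verify.

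Our starting point is that two searches of the same example can be compared without knowing the threshold. A tighter bound on the score is at least as useful wherever the threshold lies. This lets a policy learn how to verify while it is still calibrating.

We develop *audited calibration*, which always returns the threshold $q$ of complete verification. Let $c_A(\omega_i,q)$ be the cost for a strategy $A$ to establish on which side of $q$ example $i$ falls. Let $H$ bound the cost of verifying one example completely, and let $\ell(A)$ be the description length of $A$ in a countable library. On every sample, the policy's cost $T$ satisfies

$$
\mathbb E T\le \inf_A\Big\{96\sum_{i=1}^n c_A(\omega_i,q)+48H\ell(A)\Big\}
$$

(Theorem 1). Strategies may be adaptive and use side information. For independent examples with continuous scores, the cost of $n$ optimal coverage checks is a lower bound on every exact policy (Theorem 2). Finding the threshold thus costs a constant times as much as checking it, apart from a learning term with no explicit dependence on $n$.

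We then study the ranked model of Yu et al. with unrestricted queries. A policy that knows the verdict table up to the order of its examples pays a min-sum set cover cost (Theorem 3). At a finite threshold, the best ratio to this cost achievable without that knowledge is

$$
\Theta\Big(\min\Big\{\frac nm,\ 1+\frac{q}{\sqrt{k+m(q-1)}}\Big\}\Big),
$$

where $k$ is the conformal index and $m=n-k+1\approx\alpha n$ (Theorem 4). In particular, one polynomial-time policy is instance optimal up to a constant whenever $q\le m+\sqrt n$. The same policy handles infinite thresholds.

## 2 PROBLEM SETUP

**Examples and tests.** Example $i$ has a record $\omega_i$, consisting of a visible input $X_i$ and the hidden outcomes of finitely many tests. Each test has a cost of at least one, determined by $X_i$. A test may verify a candidate, check one reasoning step, or call an auxiliary judge. An *audit* runs all tests on an example and determines its score $\kappa_i=\kappa(\omega_i)\in\mathbb R\cup\{+\infty\}$. It costs at most $H$, which we round up to a power of two. All maps below are assumed measurable.

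**The reference predictor.** Put $k=\lceil(n+1)(1-\alpha)\rceil\le n$ and $m=n-k+1$. Complete verification returns $q=\kappa_{(k)}$, the $k$th smallest score. A policy is *exact* if it returns $q$ on every sample and for every value of its random seed. It therefore has the same prediction sets and coverage guarantee as complete verification. Its cost $T$ is the total cost of its tests.

Let $L_i$ and $U_i$ be the infimum and supremum of the score over records consistent with the observations on example $i$. Records can vary separately, so the infimum and supremum of the possible thresholds are $L_{(k)}$ and $U_{(k)}$. As in Theorem 1 of Yu et al., an exact policy can stop precisely when these agree, that is, when

$$
\#\{i:U_i\le q\}\ge k
\quad\text{and}\quad
\#\{i:L_i\ge q\}\ge m. \tag{1}
$$

**Strategies and checking cost.** A *strategy* is a deterministic rule for one example. It chooses each test from the visible input and its own earlier observations, continuing until all tests have been run. With *budget* $\lambda$, it is interrupted before its cumulative cost would exceed $\lambda$.

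The *checking cost* $c_A(\omega,r)$ is the amount strategy $A$ has spent when $r$ first lies outside its interval $[L,U]$. We set $c_A(\omega,r)=H$ if $r=\kappa(\omega)$. A *library* is a countable set of strategies with a probability distribution $\pi$, and $\ell(A)=\log_2(1/\pi(A))$. The library may depend on the visible inputs.

## 3 AUDITED CALIBRATION

### 3.1 Learning how to verify

At least $k$ examples satisfy $L_i\le L_{(k)}$, and at least $m$ satisfy $U_i\ge U_{(k)}$. Since $k+m>n$, some example satisfies both. Its interval contains $q$, so work on it is still needed to check coverage. Algorithm 1 visits only such examples.

> **Algorithm 1: Audited calibration**
>
> Initialize weights $\mu=\pi$ and levels $\lambda_i=1$. While $L_{(k)}<U_{(k)}$:
>
> 1. Choose $i$ with $L_i\le L_{(k)}$ and $U_i\ge U_{(k)}$. Put $\lambda=\lambda_i$.
> 2. Draw eleven strategies independently, with probabilities proportional to $\mu$. Run each from the start on example $i$ with budget $\lambda$.
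> 3. With probability $\lambda/H$, audit example $i$ and double the weight of every strategy that wins this visit.
> 4. Update $L_i,U_i$ and double $\lambda_i$.
>
> Return $U_{(k)}$.

A strategy *wins* a visit if, with budget $\lambda$, it would produce an upper bound strictly below those of all eleven draws, or a lower bound strictly above those of all eleven draws. After an audit, winners can be identified without further tests. An example is audited by level $H$, so the algorithm terminates and is exact.

**Theorem 1 (Calibration at checking cost).** *For every sample and every strategy $A$ in the library, Algorithm 1 satisfies*

$$
\mathbb E T\le 96\sum_{i=1}^n c_A(\omega_i,q)+48H\ell(A).
$$

If an example must be revisited although $A$ would have checked it within the budget, then $A$ won that visit. By symmetry, a strategy drawn from the current weights rarely wins. The total weight therefore grows slowly, which limits how often any fixed strategy can win. Appendix A.1 gives the proof.

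The theorem needs no distributional assumption and uses only comparisons between scores. Ties can be removed by pairing each score with a visible random number and ordering the pairs lexicographically. The $k$th pair still determines $q$.

### 3.2 Every exact policy pays for coverage checks

Suppose the records are independent with a common law $P$ under which the score has no atoms. Let $\mathrm{OPT}(P)$ be the infimum of the expected cost over all exact policies, including policies designed for $P$. Define the optimal cost of one coverage check by

$$
v(r)=\inf_A \mathbb E\,c_A(\omega,r),
$$

where the infimum is over all strategies. Let $a$ and $b$ be the $(k-1)$th and $k$th smallest of $n-1$ independent scores. Terms involving a nonexistent order statistic are zero.

**Theorem 2 (Optimality among all exact policies).** *Under these assumptions,*

$$
\mathrm{OPT}(P)\ge n\max\{\mathbb E v(a),\ \mathbb E v(b)\}.
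$$

*Let $(A_r)$ be a fixed family of strategies with $\mathbb E c_{A_r}(\omega,r)\le\gamma v(r)$ for every $r$. If the library almost surely contains $A_q$ with $\ell(A_q)\le d$, then Algorithm 1 satisfies*

$$
\mathbb E T\le 192\gamma\,\mathrm{OPT}(P)+48H(d+2).
$$

**Unequal costs and real scores.** Suppose $K$ candidates have visible scores $s_j$, costs $c_j$, and verdicts $z_j$ that are conditionally independent with probabilities $p_j(X)$. Let $\kappa=\min(\{s_0\}\cup\{s_j:z_j=1\})$, where $s_0$ is a visible cap and each $s_j$ is atomless. When $r<s_0$, a coverage check evaluates the OR of the verdicts with $s_j<r$. Testing these in increasing order of $c_j/p_j$ minimizes its expected cost (Simon and Kadane, 1975).

Suppose one of $J$ supplied models gives the correct probabilities. Take one strategy for each model and each visible score in the sample. Since $q$ is one of these scores, Theorem 2 applies with $\gamma=1$ and $d=\log_2(Jn(K+1))$. The library has polynomial size.

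On a fixed regular population, the lower bound also has the right leading constant.

**Proposition 1 (Limiting cost).** *Fix $P$, $\alpha$, and the library. Suppose the atomless score has a unique $(1-\alpha)$-quantile $q_\star$, and no bound obtained from a fixed subset of tests has an atom at $q_\star$. Then $\liminf_n\mathrm{OPT}(P)/n\ge v(q_\star)$. There is an exact policy, not depending on $P$, with*

$$
\limsup_n \frac{\mathbb E T}{n}\le\inf_{A\text{ in the library}}\mathbb E c_A(\omega,q_\star).
$$

Appendix A.2 proves both results.

## 4 VERIFICATION COMPLEXITY OF RANKED POOLS

We now take pools of a common size $K$ and unit-cost queries in any order. The sample is a table $z\in\{0,1\}^{n\times K}$, and $\kappa_i=\min\{j:z_{ij}=1\}$, with $\min\varnothing=\infty$. Write $\bar q=\min\{q,K\}$. By (1), the smallest unrestricted certificate has size

$$
W_{\mathrm f}=\begin{cases}k+m(q-1),&q<\infty,\\ mK,&q=\infty,\end{cases}
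$$

as computed by Yu et al. Throughout, $C$ denotes an absolute constant that may change between statements.

### 4.1 Min-sum set cover determines the informed cost

The quantity $W_{\mathrm f}$ assumes that a positive can be guessed on each example, so it can be far below the cost of any actual search. We use a benchmark that knows the table but must still search its rows.

Let $[z]$ contain the tables that agree with $z$ on the first $\bar q$ ranks after a permutation of rows. All have threshold $q$. Define

$$
\mathrm{OPT}(z)=\inf_{\text{exact policies}}\ \max_{z'\in[z]}\mathbb E T(z').
$$

The policy may be designed for $z$. Verdicts beyond $q$ are allowed to vary because they could otherwise encode each row's identity and point directly to a minimum certificate. Theorem 1 covers such side information at the price of describing how to use it.

For an order of the ranks $1,\ldots,r$, search every row until its first positive or the end of the order. Let $\Phi(r)$ be the least total cost over all orders, with $\Phi(0)=0$. This is a min-sum set cover objective in which uncovered rows pay $r$. Put

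$$
e=\#\{i:\kappa_i=q\},\qquad h=k-\#\{i:\kappa_i<q\},\qquad g=m-\#\{i:\kappa_i>q\}.
$$

Then $1\le h,g\le e$ and $h+g=e+1$. Define

$$
\Gamma(z)=\begin{cases}\dfrac he\,\Phi(q)+\dfrac ge\,\Phi(q-1),&q<\infty,\\[2mm] \dfrac me\,\Phi(K),&q=\infty.\end{cases}
$$

**Theorem 3 (Informed verification cost).** *For every table and every $1\le k\le n$,*

$$
C^{-1}\Gamma(z)\le\mathrm{OPT}(z)\le3\Gamma(z).
$$

Fixed search orders thus come within a constant of every adaptive policy, including policies that interleave rows and identify them by elimination. The proof is in Appendix A.3.

### 4.2 One policy attains the optimal ratio

**Theorem 4 (Optimal ratio to informed policies).** *Put*

$$
\mathcal R=\min\Big\{\frac nm,\ 1+\frac{\bar q}{\sqrt{W_{\mathrm f}}}\Big\}.
$$

*(i) There is an exact randomized policy, given only $n,k,K$ and running in time polynomial in $n$ and $K$, such that $\mathbb E T\le C\,\mathcal R\,\mathrm{OPT}(z)$ on every table.*

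*(ii) For all $n,k,K$ and every finite $q\le K$, every exact policy has a table with threshold $q$ on which $\mathbb E T\ge C^{-1}\mathcal R\,\mathrm{OPT}(z)$.*

The policy replaces the library by credits attached to ranks. A rank that supplies a positive earns further queries, while ranks without credit are sampled occasionally. Appendices A.4 and A.5 give the construction, and Appendix A.6 proves the lower bound.

**When the certificate pays for learning.** If $q\le m+\sqrt n$, then $q^2=O(W_{\mathrm f})$ and the ratio is constant. The mean set sizes in all five main settings of Yu et al. lie in this range.

The gain over prefix policies can be large. For $q\ge2$, give $k-1$ rows a single positive at $q-1$, give one row a single positive at $q$, and leave the others empty. Every prefix policy pays at least $n(q-1)$, whereas $\Gamma(z)\le2(k+mq)$. In the range above, the saving is a factor of order $\min\{q,n/m\}$.

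**Unknown threshold regime.** The policy is not told whether $q$ is finite. At infinite thresholds its ratio is $O(1+\sqrt{K/m})$, regardless of $n$. On the all-zero table, rank-layer makes more than $n(K-1)$ queries, while $\mathrm{OPT}(z)=mK$.

**Sharpness of the learning term.** Appendix A.6 also shows that, for any fixed leading constant, the additive term in Theorem 1 cannot be improved in general by more than a factor of order $\log H$.

## 5 RELATED WORK

**Conformal prediction with costly labels.** Fisch et al. (2021) and Quach et al. (2024) calibrate sets to contain an acceptable output. Yu et al. (2026) introduced the exact-recovery problem, the stopping certificate, and rank-layer calibration. Davidov et al. (2026) and Feldman and Romano (2026) allocate a sampling budget and reweight censored observations. Their predictors have high-probability coverage bounds but need not equal the complete-verification predictor.

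**Selection under uncertainty.** Kahan (1991), Feder et al. (2003), Gupta et al. (2016), and Erlebach et al. (2021) recover order statistics by querying intervals. Choosing an interval that contains all possible answers comes from this literature. Those models offer one next refinement per item, whereas we must also learn which test to run. Sui and Tang (2026) compare exact top-$k$ selection with a hindsight certificate. Our permutation benchmark follows the order-oblivious instance optimality of Afshani et al. (2017).

**Learning to search.** Feige et al. (2004) analyze greedy min-sum set cover. Streeter and Golovin (2008) and Gergatsouli and Tzamos (2022) give online guarantees. The latter obtain approximate regret of order $n^{2/3}$ over $n$ rounds by occasionally buying full information. In these problems the learner can recognize a successful search. Here success depends on the unknown threshold. Chawla et al. (2020) explain why arbitrary adaptive search strategies cannot be learned efficiently from samples.

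**Proof techniques.** Algorithm 1 combines increasing budgets over a library (Levin, 1973), weight doubling (Littlestone, 1988; Clarkson, 1995), and randomly purchased feedback (Cesa-Bianchi et al., 2005). Comparing a challenger with a random committee is the idea behind stable lotteries (Cheng et al., 2020). Proposition 1 uses a pilot sample in the manner of Floyd and Rivest (1975).

## 6 DISCUSSION

Exact conformal calibration reduces, up to a constant and a learning term, to checking coverage on individual examples. A better method for that check can be added to the library without changing the prediction sets. For ranked pools, the optimal cost and the price of learning have explicit forms.

**Limitations.** The constants are not optimized, and we report no experiments. The learning term can dominate when good strategies have long descriptions, and Algorithm 1 simulates the whole library after each audit. Theorems 3 and 4 assume unit costs and a common pool size, and the ratio is proved optimal only for finite thresholds. We recover the threshold defined by the test outcomes and do not correct errors in those outcomes.

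## References

Afshani, P., Barbay, J., and Chan, T. M. (2017). Instance-optimal geometric algorithms. *Journal of the ACM*, 64(1).

Cesa-Bianchi, N., Lugosi, G., and Stoltz, G. (2005). Minimizing regret with label efficient prediction. *IEEE Transactions on Information Theory*, 51(6).

Chawla, S., Gergatsouli, E., Teng, Y., Tzamos, C., and Zhang, R. (2020). Pandora's box with correlations: Learning and approximation. *FOCS*.

Cheng, Y., Jiang, Z., Munagala, K., and Wang, K. (2020). Group fairness in committee selection. *ACM Transactions on Economics and Computation*, 8(4).

Clarkson, K. L. (1995). Las Vegas algorithms for linear and integer programming when the dimension is small. *Journal of the ACM*, 42(2).

Davidov, H., Feldman, S., Freidkin, G., and Romano, Y. (2026). Calibrated predictive lower bounds on time-to-unsafe-sampling in LLMs. *AISTATS*. arXiv:2506.13593.

Erlebach, T., Hoffmann, M., and de Lima, M. S. (2021). Round-competitive algorithms for uncertainty problems with parallel queries. arXiv:2101.05032.

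Feder, T., Motwani, R., Panigrahy, R., Olston, C., and Widom, J. (2003). Computing the median with uncertainty. *SIAM Journal on Computing*, 32(2).

Feige, U., Lovász, L., and Tetali, P. (2004). Approximating min sum set cover. *Algorithmica*, 40(4).

Feldman, S., and Romano, Y. (2026). Spend where it counts: Dynamic budget allocation for multi-turn LLM evaluation. arXiv:2605.06605.

Fisch, A., Schuster, T., Jaakkola, T., and Barzilay, R. (2021). Efficient conformal prediction via cascaded inference with expanded admission. *ICLR*.

Floyd, R. W., and Rivest, R. L. (1975). Expected time bounds for selection. *Communications of the ACM*, 18(3).

Gergatsouli, E., and Tzamos, C. (2022). Online learning for min sum set cover and Pandora's box. *ICML*. arXiv:2202.04870.

Gupta, M., Sabharwal, Y., and Sen, S. (2016). The update complexity of selection and related problems. *Theory of Computing Systems*, 59(1).

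Kahan, S. (1991). A model for data in motion. *STOC*.

Levin, L. A. (1973). Universal sequential search problems. *Problems of Information Transmission*, 9(3).

Littlestone, N. (1988). Learning quickly when irrelevant attributes abound. *Machine Learning*, 2(4).

Quach, V., et al. (2024). Conformal language modeling. *ICLR*.

Simon, H. A., and Kadane, J. B. (1975). Optimal problem-solving search: All-or-none solutions. *Artificial Intelligence*, 6(3).

Streeter, M., and Golovin, D. (2008). An online algorithm for maximizing submodular functions. *NeurIPS*.

Sui, Y., and Tang, Y. (2026). Certify the decision, not every score: Exact top-k selection from few evaluations. arXiv:2610.14996.

Yu, Z., Gu, Y., Partovi Nia, V., and Asgharian, M. (2026). Conformal prediction under partial verification. arXiv:2610.10829.

## A PROOFS

Sums over $\lambda$ range over the powers of two $1,2,4,\ldots$. Upper bounds charge for repeated tests, so caching can only help. Lower bounds assume without loss of generality that no test is repeated.

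### A.1 Cost of audited calibration

*Proof of Theorem 1.* Fix the sample and $A$, and write $c_i=c_A(\omega_i,q)$. Let $V$ be the sum of the levels of all visits, and let $Y$ be the sum over visits that $A$ wins, whether or not they are audited. There are at most $n(1+\log_2H)$ visits. A visit at level $\lambda$ has conditional expected cost at most $11\lambda+(\lambda/H)H$. Hence

$$
\mathbb E T\le12\,\mathbb E V. \tag{2}
$$

A selected example satisfies $L_i\le q\le U_i$, so examples with $c_i=0$ are never visited. Suppose a visit at level $\lambda\ge c_i$ is followed by another visit to the same example. Then $\lambda<H$, so $\kappa_i\ne q$. With budget $\lambda$, strategy $A$ obtains an upper bound below $q$ or a lower bound above $q$. None of the eleven draws did so, because the example is selected again. Thus $A$ won the visit.

If $c_i>0$, then $c_i\ge1$, and the levels up to the first power of two that is at least $c_i$ sum to less than $4c_i$. Every later level is twice the level of a visit won by $A$. Therefore

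$$
V\le4\sum_i c_i+2Y. \tag{3}
$$

Condition on the history before a visit, and imagine a twelfth independent draw. At most one of twelve draws has a strictly smallest upper bound, and at most one has a strictly largest lower bound. By symmetry, the twelfth wins with probability at most $1/6$. Thus the expected fraction of the weight held by winners is at most $1/6$.

The audit coin is independent of the draws. By Jensen's inequality, the conditional expected increase of $\log_2\sum_B\mu(B)$ is at most

$$
\frac\lambda H\log_2\frac76\le\frac{\lambda}{4H}.
$$

The expected number of doublings of $\mu(A)$ is $\mathbb E Y/H$. The total weight starts at one and always dominates $\mu(A)$, so

$$
-\ell(A)+\frac{\mathbb E Y}{H}\le\frac{\mathbb E V}{4H}.
$$

Substituting into (3) gives $\mathbb E V\le8\sum_i c_i+4H\ell(A)$. Now apply (2). ∎

### A.2 Population lower bound and limiting cost

*Proof of Theorem 2.* Fix an exact policy and an index $i$. Let $a_i,b_i$ be the $(k-1)$th and $k$th smallest of the other scores. They are atomless and independent of $\omega_i$. A record has only finitely many possible bounds, so almost surely none equals $a_i$ or $b_i$. Almost surely the scores are also distinct.

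With distinct scores, (1) forces $U_i\le q$ whenever $\kappa_i\le q$, and $L_i\ge q$ whenever $\kappa_i\ge q$. At termination there are three cases:

- If $\kappa_i<a_i$, then $q=a_i$ and $U_i<a_i$.
- If $\kappa_i>b_i$, then $q=b_i$ and $L_i>b_i$.
- Otherwise $L_i=U_i=\kappa_i=q$.

In each case $[L_i,U_i]$ excludes both $a_i$ and $b_i$.

Condition on the other records and the policy's seed. This fixes $a_i,b_i$, and the tests on example $i$ form an initial part of a fixed strategy. The record $\omega_i$ still has law $P$. Its conditional expected cost is therefore at least $\max\{v(a_i),v(b_i)\}$. Taking expectations and summing proves the lower bound.

For the upper bound, apply Theorem 1 to each sample with $A=A_q$. Except for the one example with $\kappa_i=q$, we have $q\in\{a_i,b_i\}$. Hence

$$
\sum_i c_{A_q}(\omega_i,q)\le H+\sum_i\big[c_{A_{a_i}}(\omega_i,a_i)+c_{A_{b_i}}(\omega_i,b_i)\big].
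$$

By independence, the expectation is at most $H+\gamma n(\mathbb E v(a)+\mathbb E v(b))\le H+2\gamma\,\mathrm{OPT}(P)$. ∎

*Proof of Proposition 1.* Call a record $\eta$-close if one of its possible bounds lies within $\eta$ of $q_\star$. The probability of this event tends to zero with $\eta$. On every other record,

$$
c_A(\omega,r)=c_A(\omega,q_\star)\quad\text{for all }A\text{ and }|r-q_\star|\le\eta. \tag{4}
$$

Costs are bounded by $H$, so $v$ is continuous at $q_\star$. Since $a\to q_\star$ in probability, Theorem 2 gives the lower bound.

For the upper bound, audit $\lceil\sqrt n\rceil$ examples and let $\hat r$ be their empirical $(1-\alpha)$-quantile. Enumerate the library. Among its first $\lceil\log n\rceil$ strategies, choose $\hat A$ minimizing the pilot mean of $c_A(\cdot,\hat r)$. We have $\hat r\to q_\star$ in probability. Equation (4), Hoeffding's inequality, and a union bound show that the population mean of $c_{\hat A}(\cdot,\hat r)$ converges in probability to the stated infimum.

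Run $\hat A$ on each remaining example until its interval excludes $\hat r$ or all tests are complete. Then audit examples chosen as in step 1 of Algorithm 1 until (1) holds. An example audited at this stage has an interval containing $q$ and excluding $\hat r$, so it has a bound between them. Both converge in probability to $q_\star$. The fraction of such examples therefore tends to zero in probability. Since $T/n$ is bounded, the claimed bound holds in expectation. ∎

### A.3 The informed cost

**Lemma 1 (Searching permuted rows).** *Let $Z$ be a binary table with $r\ge1$ columns and min-sum cost $\Phi_Z$, whose rows are presented in uniformly random order.*

*(a) A policy that always finds a positive in, or exhausts, every row has expected cost at least $C^{-1}\Phi_Z$.*

*(b) If $Z$ has $e$ zero rows and $1\le g\le e$, a policy that always exhausts at least $g$ of them has expected cost at least $C^{-1}(g/e)\Phi_Z$.*

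*Proof.* It suffices to consider deterministic policies. Give each row a distinct label.

*Sparse subsets.* Let $\Lambda$ be the largest power of two at most $r$, and let $Z_1$ contain all rows. For $2\le\lambda\le\Lambda$, obtain $Z_\lambda$ from $Z_{\lambda/2}$ as follows. While some column is positive on more than a $1/\lambda$ fraction of the remaining rows, select it and delete those rows. Each column then has at most $|Z_\lambda|/\lambda$ positives in $Z_\lambda$, and all zero rows remain.

Order the columns as selected, followed by the others. A column selected at stage $\lambda$ costs at most $\lambda$ per deleted row. Each row of $Z_\Lambda$ needs at most $r<2\Lambda$ further queries. Thus

$$
\Phi_Z\le2\sum_{\lambda\le\Lambda}\lambda|Z_\lambda|. \tag{5}
$$

Fix $\lambda\le\Lambda$ with $N=|Z_\lambda|>0$, and condition on the positions of all rows outside $Z_\lambda$. Put $\beta=2^{20}$ and $u=\lfloor\lambda/\beta\rfloor<r$. Call one of the $N$ remaining positions *quick* if one of its first $u$ queries is positive. Call it *deep* if it is not quick and receives a $(u+1)$th query. Let $Q$ and $D_\lambda$ count these two kinds of position.

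*Few positions are quick.* Encode an arrangement position by position. For a position that is not quick, record its label. For a quick position, record which of its queries is the first positive, and the index of its label among the at most $N/\lambda$ rows positive in that column. Simulating the policy recovers the arrangement from this code. Consequently,

$$
N!\,\mathbb E\beta^Q\le(N+\beta uN/\lambda)^N\le(2N)^N.
$$

Using $N!\ge(N/3)^N$ and Markov's inequality,

$$
\mathbb P(Q\ge N/4)\le(6/32)^N\le1/4. \tag{6}
$$

In case (a), every position is quick or deep, so $\mathbb E D_\lambda\ge9N/16$.

*Deep positions rarely contain zero rows.* For case (b), disclose a position's label as soon as it becomes quick or deep. Consider a position about to receive the query that makes it deep, while fewer than $N/2$ labels have been disclosed. Its negative answers exclude at most $uN/\lambda\le N/4$ labels. At least $N/4$ undisclosed labels are therefore compatible with it.

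Conditional on the history, the arrangement is uniform among consistent arrangements. Let $x$ be an undisclosed zero label and $y$ any undisclosed label compatible with this position. Exchanging $x$ and $y$ maps consistent arrangements with $x$ here injectively to consistent arrangements with $y$ here. Indeed, undisclosed positions have shown only negatives, and $x$ is compatible with all of them. Thus $x$ has conditional probability at most $4/N$, and the position contains a zero row with probability at most $4e/N$.

Every exhausted zero row is deep. If $Q<N/4$ and $D_\lambda\le N/4$, all deep positions arise before $N/2$ disclosures, and at least $g$ contain zero rows. By (6) and Markov's inequality,

$$
g\Big(\frac34-\frac{4\,\mathbb E D_\lambda}{N}\Big)\le\frac{4e}{N}\,\mathbb E D_\lambda.
$$

Since $g\le e$, this gives $\mathbb E D_\lambda\ge3gN/(32e)$.

*Summing over levels.* A position receiving $t$ queries can be deep only at levels $\lambda<\beta t$. Hence $\sum_\lambda\lambda D_\lambda\le2\beta T$. Combining this with (5) proves both claims. ∎

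*Proof of Theorem 3.* For lower bounds, set all verdicts beyond $\bar q$ to zero and permute the rows uniformly. This is a distribution on $[z]$. For upper bounds, each policy described below finishes by verifying everything if it has not obtained a certificate, which makes it exact outside $[z]$.

If $q=1$, the task is to find $k$ of $e$ positives in random positions. Its expected cost is $k(n+1)/(e+1)$, which lies between $\Gamma/2$ and $\Gamma=kn/e$.

If $q=\infty$, Lemma 1(b) with $g=m$ gives the lower bound. For the upper bound, visit rows in random order, using an optimal order for $\Phi(K)$, until $m$ zero rows are exhausted. A zero row is visited with probability $m/e$, and any other row with probability $m/(e+1)$. The expected cost is at most $\Gamma$.

Now let $2\le q<\infty$. Search every row in an optimal order for $\Phi(q)$. Then visit the rows with observed positives in random order, using an optimal order for $\Phi(q-1)$, until $g$ are shown to have score $q$. This produces a certificate at expected cost at most $\Phi(q)+(g/e)\Phi(q-1)$. That is at most $3\Gamma$, because $h+g\ge e$ and $\Phi(q)\le\Phi(q-1)+n\le2\Phi(q-1)$.

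Conversely, an exact policy observes positives on at least $k$ rows. Exhausting the others through rank $q$ adds at most $(m-1)q\le2m(q-1)\le2T$ queries. Lemma 1(a) gives $\Phi(q)\le C\,\mathbb E T$.

The policy must also exhaust ranks $1,\ldots,q-1$ on at least $g$ rows of score $q$. Let $I=\{i:z_{iq}=1\}$, and write $\Phi_I$ for the min-sum cost on these rows. Condition on the positions of the other rows. The subtable $I\times\{1,\ldots,q-1\}$ has exactly $e$ zero rows, and later ranks reveal nothing about its arrangement. Lemma 1(b) gives $(g/e)\Phi_I(q-1)\le C\,\mathbb E T$.

Rank $q$ is zero outside $I$, so $\Phi_{I^c}(q-1)\le\Phi(q)$. Alternating the optimal orders for $I$ and $I^c$ yields

$$
\Phi(q-1)\le2\Phi_I(q-1)+2\Phi(q).
$$

Thus $\Gamma\le3\Phi(q)+2(g/e)\Phi_I(q-1)\le C\,\mathbb E T$. ∎

### A.4 Calibration with a rank cap

We first give a routine that uses a cap $R$, a power of two. It works with truncated scores, replacing scores above $R$ by infinity. A row is *resolved* when all ranks $j\le\min\{R,K\}$ with $j<U_i$ have been verified negative.

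> **Algorithm 2: Credit calibration with cap $R$**
>
> Draw independent uniform numbers $\xi_i$. Initialize $U_i=\infty$ and $\lambda_i=1$. Give each pair $(\lambda,j)$ zero credit. Repeat:
>
> 1. Among rows not yet retired, select the one with lexicographically largest key $(U_i,\xi_i)$.
> 2. If it is resolved, retire it. If it is the $m$th retired row, return $U_i$.
> 3. If it is unresolved, scan it at level $\lambda=\lambda_i$ and then double $\lambda_i$.
>
> The $s$th scan at level $\lambda$ considers $j=1,\ldots,\min\{R,K\}$ in order:
>
> - If $(\lambda,j)$ has positive credit, subtract one and query $z_{ij}$.
> - Otherwise query $z_{ij}$ with probability $\min\{1,\lambda/s\}$, or with probability one when $\lambda=R$.
> - At the first positive answer, add $\lambda$ to the credit of $(\lambda,j)$, set $U_i\leftarrow\min\{U_i,j\}$, and end the scan.

A scan at level $R$ resolves its row. Since current keys bound true keys from above, rows retire in decreasing order of their truncated scores, with ties broken by $\xi$. The output is therefore the $k$th truncated score. It certifies $q$ if it is finite or $R\ge K$. In particular, it does so whenever $R\ge\bar q$.

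**Lemma 2 (Cost with a sufficient cap).** *If $q\ge2$, $R\ge\bar q$, and $G\ge\max\{\Gamma,mR\}$, Algorithm 2 has expected cost at most $400(G+R\sqrt G)$.*

*Proof.* The last retired key is $(q,\xi^\star)$, where $\xi^\star$ is the $h$th smallest $\xi_i$ among rows of score $q$. Selected keys never increase, so every selected key is at least $(q,\xi^\star)$. Let $N_\lambda$ count the scans at level $\lambda$, and put $V=\sum_\lambda\lambda N_\lambda$.

*Few positives are skipped.* For $\lambda\ge2$, the rows scanned at level $\lambda$ are exactly those that, after a scan at level $\lambda/2$, remain unresolved with key at least $(q,\xi^\star)$. They arrive in decreasing order of that key. This ordered list is determined by $\xi$ and the coins at lower levels. At level one it is determined by $\xi$ alone.

Fix $\lambda<R$ and a rank $j$. Condition on those variables and on the level-$\lambda$ coins for ranks below $j$. This fixes the scans that reach $j$ and their verdicts $y_1,\ldots,y_p$ at $j$, where $p\le N_\lambda$.

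Call a positive index $t$ *lasting* if

$$
\lambda\sum_{v=t}^{u}y_v>u-t\qquad\text{for all }t\le u\le p.
$$

Once a lasting positive is queried, induction shows that the credit remains positive, so every later entry is queried. Each entry is queried with conditional probability at least $\min\{1,\lambda/N_\lambda\}$. The expected number of skipped lasting positives is therefore at most $N_\lambda/\lambda$.

Every other positive begins an interval in which the fraction of positives is at most $1/\lambda$. As in the rising-sun covering argument, choose such an interval for the first non-lasting positive and repeat after its end. These disjoint intervals cover all non-lasting positives, so there are at most $N_\lambda/\lambda$ of them. In total, rank $j$ skips at most $2\,\mathbb E N_\lambda/\lambda$ positives in expectation.

*Comparison with optimal orders.* For finite $q$, let $\sigma$ alternate optimal orders for $\Phi(q)$ and $\Phi(q-1)$. For a row that is never retired, put $r_i=q$ if $\xi_i<\xi^\star$ and $r_i=q-1$ otherwise. Then $\kappa_i\le r_i$, and the row is scanned only while $U_i>r_i$. Let $c_i$ be the first position in $\sigma$ of a rank $j\le r_i$ with $z_{ij}=1$. For the $m$ retired rows, put $c_i=R$.

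For $q=\infty$, let $\sigma$ be optimal for $\Phi(K)$ and use $r_i=K$. Rows with $\xi_i<\xi^\star$ are then never scanned and receive $c_i=0$.

Every row satisfies $\mathbb P(\xi_i<\xi^\star)\le h/e$ and $\mathbb P(\xi_i>\xi^\star)\le g/e$. In both cases,

$$
\mathbb E\sum_i c_i\le2\Gamma+mR\le3G.
$$

Let $\lambda<R$, and suppose a row with $c_i\le\lambda/8$ is scanned at level $2\lambda$. It has a positive at some rank $j\le r_i$ among the first $\lfloor\lambda/8\rfloor$ entries of $\sigma$. Since $U_i>r_i$ after its level-$\lambda$ scan, that scan reached $j$ and skipped it. Hence

$$
\mathbb E N_{2\lambda}\le\mathbb E\#\{i:c_i>\lambda/8\}+\tfrac14\mathbb E N_\lambda.
$$

Multiply by $2\lambda$ and sum. Using $N_1\le\sum_i c_i$ and $\sum_{\lambda<8c_i}2\lambda\le32c_i$, we obtain

$$
\mathbb E V\le33\,\mathbb E\sum_i c_i+\tfrac12\mathbb E V,
\qquad\text{so}\qquad \mathbb E V\le198G.
$$

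*Counting queries.* At most $V$ credits are issued, and level $R$ makes at most $RN_R\le V$ queries. Since $N_\lambda$ is determined before the level-$\lambda$ coins are drawn, the expected number of remaining queries is at most

$$
R\,\mathbb E\sum_\lambda\sum_{s=1}^{N_\lambda}\min\{1,\lambda/s\}.
$$

Levels $\lambda>\sqrt V$ contribute at most $\sum_{\lambda>\sqrt V}N_\lambda\le\sqrt V$ to the double sum. At any other level, use $\min\{1,x\}\le x^{2/3}$ and $N_\lambda\le V/\lambda$ to bound the inner sum by $3(\lambda V)^{1/3}$. These bounds sum to at most $15\sqrt V$. By Jensen's inequality, the total expected cost is at most

$$
2\,\mathbb E V+16R\sqrt{\mathbb E V}\le400(G+R\sqrt G).\qquad∎
$$

### A.5 Removing the cap

*Proof of Theorem 4(i).* For $\nu\in\{0,n\}$, define

$$
w(R)=\nu+mR,\qquad \rho(R)=\max\{1,R/\sqrt{w(R)}\}.
$$

The *$\nu$-schedule* proceeds in rounds $B=1,2,4,\ldots$. A power of two $R$ is admissible in round $B$ if $w(R)\rho(R)\le B$. The round uses every admissible cap with $\rho(R)>1$, and the largest admissible cap with $\rho(R)=1$, if there is one. For each, it sets $G=B/\rho(R)$ and runs a fresh copy of Algorithm 2 for at most $1600(G+R\sqrt G)$ queries. It stops when a run certifies $q$. Admissibility ensures $G\ge mR$.

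*A round costs $O(B)$.* For the cap with $\rho=1$, we have $R\le\sqrt{w(R)}\le\sqrt B$, so $G+R\sqrt G\le2B$. Among caps with $\rho>1$, doubling $R$ multiplies $\rho$ by at least $\sqrt2$. Their values of $G$ therefore sum to $O(B)$. For these caps,

$$
R\sqrt G=\sqrt{B\,w(R)\rho(R)}.
$$

The product $w(R)\rho(R)=R\sqrt{w(R)}$ at least doubles with $R$ and is at most $B$. These terms also sum to $O(B)$.

*Large rounds succeed.* Suppose $q\ge2$. Let $R_0$ be the power of two in $[\bar q,2\bar q)$, and put

$$
B_0=\rho(R_0)\max\{\Gamma,w(R_0)\}.
$$

In every round $B\ge B_0$, the cap $R_0$ is admissible. The round runs either $R_0$ or a larger cap with $\rho=1$, in each case with $G\ge\Gamma$. By Lemma 2 and Markov's inequality, it succeeds with conditional probability at least $3/4$. The schedule's expected cost is thus $O(B_0\sum_{j\ge0}2^j4^{-j})=O(B_0)$.

Take $\nu=n$ when $2\le q<\infty$, and $\nu=0$ when $q=\infty$. In either case $W_{\mathrm f}\le w(R_0)\le6W_{\mathrm f}$. Theorem 3 and $W_{\mathrm f}\le\mathrm{OPT}(z)$ now give

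$$
B_0\le C\big(1+\bar q/\sqrt{W_{\mathrm f}}\big)\mathrm{OPT}(z).
$$

*The final policy.* Alternate queries among the two schedules and rank-layer calibration with a random row order, stopping when any of the three certifies $q$. Rank-layer queries all unresolved rows at rank one, then at rank two, and so on, until (1) holds. It uses at most $n\bar q$ queries, which is at most $(2n/m)W_{\mathrm f}$ when $q\ge2$. When $q=1$, its expected cost is $k(n+1)/(e+1)=\mathrm{OPT}(z)$. Alternation loses at most a factor of three, proving the bound.

The policy stops within $3nK$ queries. Every run makes at least one query, so the number of rounds and each $\log R$ are polynomial in $n,K$. A run has at most $n(1+\log_2R)$ scans, which gives polynomial running time. ∎

### A.6 The price of learning

*Proof of Theorem 4(ii).* All tables in $[z]$ have the same benchmark. By its definition, every exact policy has ratio at least one on some table in this class. This settles $q=1$, where $\mathcal R\le2$.

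For $q\ge2$, put $t=\min\{k-1,\lfloor\sqrt{W_{\mathrm f}}\rfloor\}$. Construct a table with:

- $m-1$ zero rows;
- one row positive only at rank $q$;
- $k-1-t$ rows positive only at rank one;
- $t$ rows with one positive each, at independent uniform ranks in $\{1,\ldots,q-1\}$.

Its threshold is $q$, and $e=h=g=1$. Search rank one first, then the $t$ selected ranks, then the others. This bounds both $\Phi(q)$ and $\Phi(q-1)$ by $k+t(t+1)+mq\le4W_{\mathrm f}$. Theorem 3 gives $\mathrm{OPT}(z)\le24W_{\mathrm f}$ for every realization.

Exactly $k$ rows have a positive, so an exact policy must observe all these positives. Conditional on the other rows and the seed, finding a uniformly placed positive requires at least $q/2$ queries in expectation. Some realization therefore has ratio at least $tq/(48W_{\mathrm f})$.

If $t=\lfloor\sqrt{W_{\mathrm f}}\rfloor$, this is at least $q/(96\sqrt{W_{\mathrm f}})$. Otherwise $t=k-1$ and $k\le\sqrt{W_{\mathrm f}}$. Since $W_{\mathrm f}\ge2$, we then have $m(q-1)=W_{\mathrm f}-k\ge W_{\mathrm f}/4$, and the ratio is at least

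$$
\frac{k-1}{192m}=\frac1{192}\Big(\frac nm-1\Big).
$$

Combining either bound with the lower bound of one proves the claim. ∎

**The additive term in Theorem 1.** Use the same table with $m=1$, $n=k=t+1$, $q=K=H$, and any $t\le\sqrt H$. Let the library contain the $H^t$ strategies that query a specified list of $t$ ranks and then the remaining ranks, with the uniform prior. Each has $\ell=t\log_2H$. On every realization, some strategy has total checking cost at most $t^2+H\le2H$. Every exact policy nevertheless has expected cost at least

$$
\frac{tH}{2}=\frac{H\ell}{2\log_2H}
$$

on some realization. For any fixed multiplier of the checking cost and all sufficiently large $t$, an additive term of order $H\ell/\log H$ is therefore necessary.
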